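# INNER VERSUS OUTER STRATEGIES IN STOCHASTIC DUAL DYNAMIC PROGRAMMING: A RECIPROCITY LAW AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal and dual stochastic dual dynamic programming (SDDP) build outer and inner approximations of Bellman functions, and each approximation induces a control strategy. Leclère, Carpentier, Chancelier, Lenoir, and Pacaud observed that the inner strategy did better in their experiments and asked whether this can be assessed. We give an assessment in terms of the number $m$ of directions in which the stage linear program leaves the next state free.

On a test problem with a quadratic Bellman function in dimension $n\ge2$ and uniformly random free directions, we prove lower bounds for all approximations with $k$ cuts, sharp within a factor 6 as $k\to\infty$. The least excess costs of outer and inner strategies have orders $\frac1n k^{-2/n}$ and $\frac{m}{n(n+1-m)}k^{-2/n}$, while the least error of the exact upper bound has order $k^{-2/n}$. Thus either strategy can beat the other by a factor of order $n$. This separation carries over to linear problems with finite noise.

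For nondegenerate multistage problems with locally smooth and strongly convex Bellman functions, approximated by tight cuts at independent random points, we compute the leading terms of both excess costs. When $n\ge3$, a stage with $m\ge1$ favors the inner strategy exactly when $m<(n+1)/2$. The threshold reflects a reciprocity law: Fenchel conjugacy exchanges $m$ and $n+1-m$.

**Key words.** stochastic programming, SDDP, inner approximation, Fenchel conjugacy, lower bounds

**AMS subject classifications.** 90C15, 90C39, 49N15, 60D05

## 1. Introduction

We study how much is lost by acting on a polyhedral approximation of a convex Bellman function, and whether it is better to approximate from below or from above.

### 1.1. Stochastic control problem and induced strategies

The state at time $t$ lies in a polytope $X_t\subset\mathbb R^n$. The noises $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ are independent, and each is observed before the corresponding decision. Once the control is eliminated, moving from $x$ to $y$ costs $c_t(x,\xi,y)$, a proper polyhedral function of $(x,y)$ with domain in $X_t\times X_{t+1}$. The Bellman functions are

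$$V_T=K,\qquad V_t(x)=g_t(x)+\mathbb E\Big[\min_y\ c_t(x,\boldsymbol\xi_{t+1},y)+V_{t+1}(y)\Big],\tag{1.1}$$

where $g_t$ and $K$ are convex. We assume that some move is feasible for every state and noise, and that $V_t$ is Lipschitz on $X_t$. The *linear problems* of [13, problem (1.1)] have $g_t=0$, polyhedral $K$, and finitely supported noise acting on right-hand sides only.

Approximations $W_1,\dots,W_{T-1}$, together with $W_T=K$, *induce* the strategy that moves to a minimizer of $c_t(x,\xi,\cdot)+W_{t+1}$. Let $C$ be its expected cost and $\boldsymbol X$ its state process. By telescoping, its *excess cost* is

$$C-V_0(x_0)=\sum_{t=0}^{T-2}\mathbb E\Big[(\boldsymbol\varphi_t+V_{t+1})(\boldsymbol X_{t+1})-\min(\boldsymbol\varphi_t+V_{t+1})\Big],\qquad \boldsymbol\varphi_t=c_t(\boldsymbol X_t,\boldsymbol\xi_{t+1},\cdot).\tag{1.2}$$

A *$k$-cut function* is a maximum of at most $k$ affine functions. A *$k$-point function* is the regularized conjugate of a $k$-cut function $F=\max_i\langle v_i,\cdot\rangle-\alpha_i$, that is,

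$$\big[F+\mathbb I_{\|\cdot\|_\infty\le L}\big]^\star(x)=\min_{\sigma\ge0,\ \sum\sigma_i=1}\ L\Big\|x-\sum_i\sigma_iv_i\Big\|_1+\sum_i\sigma_i\alpha_i,\qquad 0<L<\infty.\tag{1.3}$$

It is *valid* for $V$ if $\alpha_i\ge V(v_i)$ for all $i$ and $L$ is a Lipschitz constant of $V$ on its domain for $\|\cdot\|_1$. After $k$ iterations, primal SDDP [16] provides $k$-cut functions and dual SDDP [13] provides valid $k$-point functions. They induce the *outer* and *inner* strategies.

Given a finite set $\mathcal P$, the *tight* outer approximation $\underline V^{\mathcal P}$ is the maximum of tangents to $V$ at the points of $\mathcal P$. The tight inner approximation $\overline V^{\mathcal P}$ is (1.3) with $v_i\in\mathcal P$, $\alpha_i=V(v_i)$, and a fixed $L$ strictly larger than the Lipschitz constant of $V$.

### 1.2. What is known about the two strategies

Philpott, de Matos, and Finardi [17] showed that the cost of an inner strategy is at most the associated upper bound. Leclère et al. [13, Theorem 4.4] established this guarantee, together with convergence, for dual SDDP. In their three-year energy planning example the inner strategy was also cheaper than the outer one at most iterations, and they left the assessment of this behavior open [13, section 5.3.1]. Later work related primal and dual constructions of upper bounds [2] and extended the guarantee to risk-averse problems [14].

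Complexity analyses of SDDP proceed through gaps between bounds. Lan [11] and Zhang and Sun [21] bound the number of iterations needed to close such a gap, and [21] gives a lower bound of order $(T/\varepsilon)^{n/2-1}$ for convex problems. Leclère [12] bounds the expected number of iterations at which the outer strategy costs much more than the lower bound. The error in function values is the subject of quantization [7] for outer approximations and of dual quantization [15] for inner ones.

These results do not rank the strategies. As we shall see, an excess cost can be smaller than the error in value by a factor of order $n^2$. We know of no earlier bounds on the two excess costs that are sharp in both $k$ and $n$.

Our proofs borrow two geometric devices from Edelsbrunner and Nikitenko: a tiling by products of dual cells [4], which they use to compute volumes, and a change of variables for sections of Poisson–Voronoi tessellations [3]. The comparison in Theorem 2.6 was suggested by the inequalities between Aubin's functionals in Kähler geometry [1].

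### 1.3. Contents of the paper

At a nondegenerate optimum of a stage problem, the stage cost is affine along $m$ directions and has a kink in the others. The approximation of the Bellman function decides the next state only along these $m$ *free directions*.

In section 2 we show, for a quadratic Bellman function, that conjugacy exchanges $m$ and $n+1-m$. We deduce the best constant by which the excess costs of two conjugate approximations can differ. In section 3 we prove lower bounds on a test problem for all $k$-cut and $k$-point functions, however they are computed, and we transfer the resulting separation to linear problems. In section 4 we compute both excess costs asymptotically for tight cuts at independent random points. This gives the matching upper bounds and a formula for smooth nondegenerate multistage problems. Section 5 evaluates the constants.

### 1.4. Notation

- $|\cdot|$ is the Euclidean norm, $q=\frac12|\cdot|^2$, $B_r$ is the closed ball of radius $r$ about $0$, and $\kappa_n=\operatorname{vol}B_1$.
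- $A^\eta$ is the closed $\eta$-neighborhood of $A$, and $\mathbb I_A$ is its convex indicator function.
- $P_S$ is the orthogonal projection onto a subspace $S$. Random subspaces are uniformly distributed.
- We assume $n\ge2$ and write $m'=n+1-m$.
- For $j\ge0$ we set
$$\gamma_j=\frac{\Gamma(j+1+2/n)}{(n+2)\,(j+1)!},\qquad\text{so that}\qquad\frac{\gamma_{j+1}}{\gamma_j}=\frac{j+1+2/n}{j+2}.\tag{1.4}$$
- We use repeatedly that if $\sigma$ is uniform on the simplex with $j+1$ vertices, then
$$\mathbb E[\sigma_i\sigma_l]=\frac{1+\mathbf 1_{i=l}}{(j+1)(j+2)}.\tag{1.5}$$

## 2. Excess cost and Fenchel conjugacy

In this section the Bellman function is $q$. Subsection 2.1 defines a local excess cost, subsection 2.2 proves the reciprocity law, and subsection 2.3 compares different numbers of free directions.

### 2.1. The formalism of local excess costs

Consider the problem of minimizing $q(x)-\langle z,x\rangle$ over $x\in z+S$. Its solution is $z$, and choosing $x$ instead costs an additional $q(x-z)$.

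**DEFINITION 2.1.** *For $\eta>0$, let $\mathcal W_\eta$ be the set of convex functions $W$ on $\mathbb R^n$ that agree with a polyhedral function on each bounded set and satisfy $|W-q|\le\eta^2/4$.*

Since $q^\star=q$, this class is stable under conjugacy. Writing the subgradient inequality at the point $\lambda$ gives

$$\lambda\in\partial W(x)\ \Longrightarrow\ |x-\lambda|\le\eta.\tag{2.1}$$

A point $x$ minimizes $W-\langle z,\cdot\rangle$ over $z+S$ if and only if there is $\lambda$ such that

$$\lambda\in\partial W(x),\qquad z=P_S\lambda+P_{S^\perp}x.\tag{2.2}$$

Such a pair exists by coercivity. System (2.2) is unchanged when $(W,S,x,\lambda)$ is replaced by $(W^\star,S^\perp,\lambda,x)$. For fixed $P_{S^\perp}z$, the minimizer is unique for almost every $P_Sz$, because the conjugate of the restriction of $W$ to $z+S$ is differentiable almost everywhere. By symmetry, the whole pair is unique for almost every $z$. We write $\delta(z,S)=x-\lambda$, so that $x-z=P_S\delta$ and $z-\lambda=P_{S^\perp}\delta$.

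**DEFINITION 2.2.** *Let $\boldsymbol S$ be a random subspace of dimension $m$ and $A$ a Borel set. The excess cost of $W$ on $A$, and for $m\ge1$ its excess cost per free direction, are*

$$\rho_m(W,A)=\mathbb E\int_Aq\big(P_{\boldsymbol S}\,\delta(z,\boldsymbol S)\big)\,dz,\qquad e_m(W,A)=\frac{\rho_m(W,A)}{m}.$$

The symmetry of (2.2) gives

$$\rho_{n-m}(W^\star,A)=\mathbb E\int_Aq\big(P_{\boldsymbol S^\perp}\delta(z,\boldsymbol S)\big)\,dz.\tag{2.3}$$

Our comparisons hold up to a boundary layer. For two measures $a$ and $b$ attached to $W$, we write $a\preceq b$ if

$$a(A)\le b(A^{C\eta})$$

for all $\eta$, all $W\in\mathcal W_\eta$, and all $A$, with $C$ depending only on $n$. We write $a\simeq b$ if also $b\preceq a$. These relations hide no multiplicative constant. They are transitive and are preserved by nonnegative linear combinations.

### 2.2. The reciprocity law

**THEOREM 2.3.** *For $1\le m\le n$ and $W\in\mathcal W_\eta$, we have $e_m(W)\simeq e_{m'}(W^\star)$.*

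*Proof.* Let $S_0$ have dimension $m-1$, let $w\perp S_0$ be a unit vector, and put $S=S_0+\mathbb Rw$. Fix $z^0\perp w$ and define the convex function

$$g(s)=\min\{W(x)-\langle z^0,x\rangle\mid x\in z^0+sw+S_0\}.$$

If $(x,\lambda)$ solves (2.2) for $(z^0+sw,S_0)$, then $\langle w,x\rangle=s$ and $\langle w,\lambda\rangle\in\partial g(s)$. If it solves (2.2) for $(z^0+tw,S)$, then $\langle w,\lambda\rangle=t$, and it also solves (2.2) for $(z^0+sw,S_0)$ with $s=\langle w,x\rangle$. Hence, for almost all $s$ and $t$,

$$\langle w,\delta(z^0+sw,S_0)\rangle=s-g'(s),\qquad\langle w,\delta(z^0+tw,S)\rangle=(g^\star)'(t)-t.$$

Let $\Omega$ be the set of pairs $(s,t)$ with $t$ between $s$ and $g'(s)$. Up to a null set, it is also the set of pairs with $s$ between $t$ and $(g^\star)'(t)$. Integrating $|t-s|$ over a vertical section of $\Omega$ gives $\frac12(s-g'(s))^2$, and over a horizontal section it gives $\frac12((g^\star)'(t)-t)^2$. Moreover $|t-s|\le\eta$ on $\Omega$. By Fubini's theorem, followed by integration in $z^0$,

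$$\int_A\langle w,\delta(z,S_0)\rangle^2dz\le\int_{A^\eta}\langle w,\delta(z,S)\rangle^2dz,$$

and the same holds with $S_0$ and $S$ exchanged.

Now apply a uniform random rotation to $(S_0,w)$. Given $S$, the vector $w$ is uniform on the unit sphere of $S$, a space of dimension $m$. Given $S_0$, it is uniform on the unit sphere of $S_0^\perp$, a space of dimension $m'$. The claim follows from Definition 2.2 and (2.3). ∎

*Remark 2.4.* The implementation in [13, section 5.2] computes dual cuts at the slopes of the primal cuts. For the Bellman function $q$, these primal and dual cuts coincide. The outer approximation is then some function $W$, and the inner approximation built from those dual cuts is $W^\star$, before regularization. So, per free direction, the inner strategy loses with $m$ directions what the outer strategy loses with $n+1-m$.

### 2.3. Changing the number of free directions

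The maximal domains on which $W$ is affine, together with their faces, form a locally finite complex of polytopes $C$. On $\operatorname{ri}C$ the subdifferential is a fixed polytope $D$, whose direction space $\vec D$ is the orthogonal complement of that of $C$. The products $\operatorname{ri}C\times D$ partition the graph of $\partial W$.

For subspaces of equal dimension, let $[S,\vec D]$ be the absolute determinant of $P_S:\vec D\to S$. For $1\le j\le n$, let $\omega_j$ be the mean of $[\boldsymbol S,\vec D]^2$ in dimension $j$. Let $\mu_j$ be $\omega_j$ times the sum of the Lebesgue measures on the products with $\dim D=j$. We split the error into parts tangent and normal to $D$:

$$\tau_j(A)=\int_{x\in A}q\big(P_{\vec D}(x-\lambda)\big)\,d\mu_j,\qquad\nu_j(A)=\int_{x\in A}q\big(P_{\vec D^\perp}(x-\lambda)\big)\,d\mu_j.$$

**LEMMA 2.5.** *Let $\dim\boldsymbol S=j$. The image of $dz\otimes\mathbb P(dS)$ under the solution map of (2.2) is $\mu_j$. Moreover,*

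$$j\,e_j(W)\simeq\frac{(j+2)\tau_j+j\,\nu_j}{n+2},\tag{2.4a}$$

$$(n-j)\,e_{j+1}(W)\simeq\rho_{n-j}(W^\star)\simeq\frac{(n-j)\tau_j+(n-j+2)\nu_j}{n+2},\tag{2.4b}$$

*where all terms of (2.4b) are read as zero when $j=n$.*

*Proof.* The first claim is the tiling of [4]. On $C\times D$, the map $(x,\lambda)\mapsto P_S\lambda+P_{S^\perp}x$ has a null image unless $\dim D=j$. In that case its Jacobian is $[S,\vec D]\,[S^\perp,\vec D^\perp]=[S,\vec D]^2$, because complementary minors of an orthogonal matrix have equal moduli. Almost every $z$ has exactly one preimage, which proves the claim.

Next we show that

$$\mathbb E\big[[\boldsymbol S,\vec D]^2P_{\boldsymbol S}\big]=\omega_j\,\frac{jI+2P_{\vec D}}{n+2}.\tag{2.5}$$

By invariance, the left-hand side is scalar on $\vec D$ and on $\vec D^\perp$, and its trace is $j\omega_j$. It therefore suffices to evaluate it at a unit vector $u\in\vec D$. For this we may fix $S$ and let $(u,\vec D)$ be random. We have

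$$[S,\vec D]=|P_Su|\,[S\cap u^\perp,\vec D\cap u^\perp],$$

and the conditional law of the last factor does not depend on $u$. The required value is thus $\omega_j\,\mathbb E|P_Su|^4/\mathbb E|P_Su|^2$. These two moments are $\frac{j(j+2)}{n(n+2)}$ and $\frac jn$, and (2.5) follows.

Since $|x-z|\le\eta$, we may replace the condition $z\in A$ by $x\in A$ in Definition 2.2 and in (2.3), up to $\simeq$. The change of variables above and (2.5) then give (2.4a) and the second relation of (2.4b). The first relation is Theorem 2.3. ∎

**THEOREM 2.6.** *For $1\le m\le n$, let $\Lambda_m$ be the larger of $\frac{m'(m'+1)}{m(m+1)}$ and its reciprocal. For $W\in\mathcal W_\eta$,*

$$\Lambda_m^{-1}\rho_m(W)\preceq\rho_m(W^\star)\preceq\Lambda_m\,\rho_m(W),$$

*and $\Lambda_m$ cannot be replaced by a smaller constant.*

*Proof.* Comparing coefficients in (2.4) gives, for $1\le j<n$,

$$e_j(W)\preceq\frac{j+2}{j}\,e_{j+1}(W),\qquad e_{j+1}(W)\preceq\frac{n-j+2}{n-j}\,e_j(W).$$

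Between the indices $m$ and $m'$, both products of factors equal $\Lambda_m$. Since $e_m(W^\star)\simeq e_{m'}(W)$, the comparison follows.

For sharpness, take the maximum of the tangents to $q$ at the points of $s\mathbb Z^n\setminus B_1$. For small $s$ this function is in $\mathcal W_2$. As $s\to0$, it converges uniformly to a function $W_0$ with $W_0^\star=\max(q,\frac12)$. On bounded sets the excess costs converge, by almost everywhere uniqueness and dominated convergence. For $W_0$ and $W_0^\star$ they vanish outside $B_1$.

For $z\in B_1$, put $p=P_Sz$ and $r^2=1-|P_{S^\perp}z|^2$. The function $W_0^\star$ selects $x=P_{S^\perp}z+rp/|p|$ and loses $\frac12(r-|p|)^2$. Given $r$, the mean loss is $r^2/((m+1)(m+2))$, and the mean of $r^2$ is $(m+2)/(n+2)$. For bounded $A\supset B_1$, we obtain

$$e_m(W_0^\star,A)=\frac{\kappa_n}{(n+2)\,m(m+1)},\qquad e_m(W_0,A)=\frac{\kappa_n}{(n+2)\,m'(m'+1)},$$

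the second formula by Theorem 2.3. Their ratio is $\Lambda_m^{\pm1}$, and the roles of $W$ and $W^\star$ can be exchanged. ∎

## 3. Lower bounds for inner and outer strategies

We now allow arbitrary cuts and restrict only their number.

### 3.1. The test problem

Fix $1\le m\le n$ and let $X=[-2,2]^n$. The noise consists of a point $\boldsymbol Z$, uniform in $B_1$, and an independent random subspace $\boldsymbol S$ of dimension $m$. After observing it, one chooses $x\in(\boldsymbol Z+\boldsymbol S)\cap X$ and pays $-\langle\boldsymbol Z,x-\boldsymbol Z\rangle$. The Bellman function at the next stage is $V_1=q+\mathbb I_X$. The optimal decision is $\boldsymbol Z$ and the optimal value is $\mathbb E\,q(\boldsymbol Z)$.

A finite convex function $W$ induces an almost surely unique decision $\boldsymbol X^W$. Its excess cost and its error in value are

$$R_m(W)=\mathbb E\,q(\boldsymbol X^W-\boldsymbol Z),\qquad G_m(W)=\mathbb E\big[W(\boldsymbol X^W)-\langle\boldsymbol Z,\boldsymbol X^W\rangle+q(\boldsymbol Z)\big].$$

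If $W$ is the inner approximation of dual SDDP, the exact upper bound exceeds the optimal value by at least $G_m(W)$ [13, Lemma C.2].

Let $R_m^{OA}(k)$ and $R_m^{IA}(k)$ be the infima of $R_m$ over all $k$-cut functions and all $k$-point functions, respectively. No validity is required of them. Let $G_m^{IA}(k)$ be the infimum of $G_m$ over valid $k$-point functions. Finally, set

$$b_m=\frac{2}{(m+1)\,m'(m'+1)}\sum_{l=1}^{m'}\frac{l}{l+m-1},\qquad\beta_m=\frac{n}{2(n+2)}\,b_m.$$

**THEOREM 3.1.** *On the test problem, for fixed $n$ and $m$, as $k\to\infty$,*

$$m\beta_m-o(1)\le k^{2/n}R_m^{OA}(k)\le m\gamma_m+o(1),\tag{3.1a}$$

$$m\beta_{m'}-o(1)\le k^{2/n}R_m^{IA}(k)\le m\gamma_{m'}+o(1),\tag{3.1b}$$

$$\frac{n}{2(n+2)}\le k^{2/n}G_m^{IA}(k)\le\frac n2(m'+1)\gamma_{m'}+o(1).\tag{3.1c}$$

*The upper bounds are achieved by tight approximations.*

The inequality $l+m-1\le n$, and Jensen's inequality for a Gamma variable, give

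$$(n+2)(m+1)\beta_m\ge\tfrac12,\qquad(n+2)(m+1)\gamma_m\le(m+1)^{2/n}\le3.\tag{3.2}$$

Each line of (3.1) is therefore sharp within a factor 6, and within $2+o(1)$ in large dimension. The ratio of the best inner to the best outer excess cost has order $m/m'$. The upper bounds are proved in subsection 4.2.

### 3.2. Proof of the lower bounds

For $W\in\mathcal W_\eta$, let $\mathcal P(W)$ be the set of its gradients on full-dimensional cells, and define

$$Q(W,A)=\frac12\int_A\operatorname{dist}(z,\mathcal P(W))^2dz.$$

If a set $\mathcal P$ has at most $k$ points, its $t$-neighborhood has volume at most $k\kappa_nt^n$. This gives the classical quantization bound (see [7])

$$\frac1{2\kappa_n}\int_{B_s}\operatorname{dist}(z,\mathcal P)^2dz\ge\int_0^\infty t\,(s^n-kt^n)^+dt=\frac{n\,s^{n+2}}{2(n+2)}\,k^{-2/n}.\tag{3.3}$$

Counting alone does not bound the excess cost, because $k$ cuts can create many more than $k$ cells. The next proposition limits what those cells can achieve.

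**PROPOSITION 3.2.** *For $1\le m\le n$ and $W\in\mathcal W_\eta$, we have $b_m\,Q(W)\preceq e_m(W)$.*

*Proof.* Fix $1\le j\le n$. The vertices of every polytope $D$ belong to $\mathcal P(W)$. Triangulate each $j$-dimensional $D$ without adding vertices. If $(x,\lambda)$ solves (2.2) and $\lambda=\sum\sigma_iv_i$ lies in one of these simplices, then

$$\tfrac12\operatorname{dist}(z,\mathcal P(W))^2\le\sum_i\sigma_i\,q(v_i-z)=\sum_i\sigma_i\,q(v_i-\lambda)+q(\lambda-z).\tag{3.4}$$

Let $\bar v$ be the centroid of the simplex and let $\theta$ be the mean of $q(\lambda-\bar v)$ over it. By (1.5), $\sum_iq(v_i-\bar v)=(j+1)(j+2)\theta$. Hence the mean of

$$\sum_i\sigma_i\,q(v_i-\lambda)=\sum_i\sigma_i\,q(v_i-\bar v)-q(\lambda-\bar v)$$

is $(j+1)\theta$. On the other hand, for every $x$, the mean of $q(P_{\vec D}(x-\lambda))$ is at least $\theta$. Integrating (3.4) with Lemma 2.5 and (2.3), we obtain

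$$Q\preceq(j+1)\tau_j+(n-j)e_{j+1}.$$

Relations (2.4) also give $2\tau_j+j(n-j)e_{j+1}\simeq j(n-j+2)e_j$. Since $(j-1)(j+2)+2=j(j+1)$, the two relations combine into

$$2Q+(j-1)(j+2)(n-j)\,e_{j+1}\preceq j(j+1)(n-j+2)\,e_j.\tag{3.5}$$

For $j=1$ this is the claim, as $b_1=1/(n+1)$. For $j\ge2$, put $a_j=\frac{j+1}{j-1}\,j'(j'+1)\,e_j$ and $a_{n+1}=0$. Multiplying (3.5) by $j'/(j(j-1))$ gives

$$\frac{2j'}{j(j-1)}\,Q+a_{j+1}\preceq a_j.$$

We chain these relations from $j=n$ down to $j=m$. The result follows from

$$\sum_{j=m}^n\frac{j'}{j(j-1)}=\sum_{i=m}^n\Big(\frac1{m-1}-\frac1i\Big)=\frac1{m-1}\sum_{l=1}^{m'}\frac l{l+m-1}.\qquad∎$$

The following lemma, proved in Appendix A, reduces arbitrary approximations to those of section 2.

**LEMMA 3.3.** *Let $W_k$ be finite polyhedral functions with $R_m(W_k)\to0$, and let $r<1$. Along a subsequence, and after adding constants to the $W_k$, there are $\eta_k\to0$ and $\widetilde W_k\in\mathcal W_{\eta_k}$ such that $\widetilde W_k=W_k$ on $B_r$.*

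*Proof of the lower bounds in Theorem 3.1.* It suffices to consider a sequence $W_k$ along which $k^{2/n}R_m(W_k)$ has a finite limit. Fix $s<s_1<r<1$ and apply Lemma 3.3. For large $k$ and $z\in B_{s_1}$, the minimizers for $\widetilde W_k$ are interior to $B_r$, so they are also minimizers for $W_k$. Hence

$$\kappa_nR_m(W_k)\ge m\,e_m(\widetilde W_k,B_{s_1}).\tag{3.6}$$

Suppose first that $W_k$ is a $k$-cut function. By (2.1), the element of $\mathcal P(\widetilde W_k)$ nearest to $z\in B_s$ is within $\eta_k$ of $z$, and its cell is within $2\eta_k$ of $z$. It is therefore one of the slopes of $W_k$. Proposition 3.2, (3.3), and (3.6) give $k^{2/n}R_m(W_k)\ge m\beta_ms^{n+2}$ for large $k$. Letting $s\to1$ proves the lower bound in (3.1a).

Suppose next that $W_k$ is given by (1.3) with a $k$-cut function $F_k$. For $\lambda\in B_{s_1}$ and large $k$, the maximum defining $\widetilde W_k^\star(\lambda)$ is attained in the interior of $B_r$. Thus $\widetilde W_k^\star=W_k^\star$ on $B_{s_1}$. Being finite there, this function equals $F_k$. The preceding count now applies to $\widetilde W_k^\star$, and

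$$b_{m'}Q(\widetilde W_k^\star)\preceq e_{m'}(\widetilde W_k^\star)\simeq e_m(\widetilde W_k)$$

proves the lower bound in (3.1b).

Finally, let $W$ be valid and $z\in B_1$. Then $L\ge\|z\|_\infty$ and $\alpha_i\ge q(v_i)$. With $\sigma$ optimal in (1.3), we get

$$W(x)-\langle z,x\rangle+q(z)\ge\sum_i\sigma_i\,q(v_i-z).$$

The lower bound in (3.1c) follows from (3.3) with $s=1$. ∎

### 3.3. Separation on linear problems

**COROLLARY 3.4.** *Let $1<a<\beta_m/\gamma_{m'}$. For every sufficiently large $k$ there is a linear problem, depending on $k$, with $T=2$ and state dimension $n$, that has the following properties.*

1. *Some tight inner approximation with $k$ points has an excess cost $R$.*
2. *For $k\le\ell\le a^{n/2}k$, every strategy induced by an $\ell$-cut function has excess cost greater than $a(k/\ell)^{2/n}R$, however ties are broken.*

*If $1<a<\beta_{m'}/\gamma_m$, the same holds with inner and outer approximations exchanged.*

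By (3.2), any $a$ with $1<a<\frac n2(n+1)^{-2/n}$ is allowed, with $m=1$ in the first case and $m=n$ in the second. So in large dimension, matching one strategy with the other can take $(n/2-o(n))^{n/2}$ times as many cuts.

*Proof.* By Theorem 3.1, for large $k$ these finitely many strict inequalities hold on the test problem, for a tight approximation at some set $\mathcal P$. It suffices to build a linear problem that reproduces all the relevant excess costs up to an arbitrarily small error.

For fixed $\ell$, the least value of $q(x-z)$ over the induced minimizers $x$ is a bounded semialgebraic function of $z$, $P_S$, and the coefficients of $W$. The superlevel sets of this family have finite Vapnik–Chervonenkis dimension [6], so the law of large numbers holds uniformly in $W$ [20]. We replace the noise by a large sample $(z_i,S_i)_{i\le N}$. Almost surely, the chosen tight approximation has a unique minimizer at each sampled noise.

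Let the columns of $M_i$ form an orthonormal basis of $S_i$. Use controls $u^1,\dots,u^N\in\mathbb R^m$, the dynamics $x_1=z+\sum_iM_iu^i$, the constraint $x_1\in X$, and the cost $-\sum_i\langle z_i,M_iu^i\rangle$. In scenario $i$, the noise is $z=z_i$ together with the $i$th unit vector $\zeta\in\mathbb R^N$. The constraints $\|u^l\|_\infty\le3\sqrt n\,\zeta_l$ leave only $u^i$ active. The noise thus enters right-hand sides only.

At the second stage, pay a scalar control constrained to dominate finitely many tangents to $q$, evaluated at $x_1$. Take these tangents on a fine subset of $X$ containing $\mathcal P$. Then $q-\varepsilon\le V_1\le q$ on $X$, and the tight approximations at $\mathcal P$ are unchanged. Replacing $q$ by $V_1$ changes every excess cost by at most $\varepsilon$. ∎

## 4. Strategies built on random trial points

We now allow general Bellman functions, and the free directions need no longer be random. We solve a limit problem first, then treat one stage, then the whole horizon.

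### 4.1. The limit problem

Let $\Pi$ be a Poisson process in $\mathbb R^n$ with intensity $1/\kappa_n$, and put

$$\Phi=\max_{v\in\Pi}\ \langle v,\cdot\rangle-q(v)=q-\tfrac12\operatorname{dist}(\cdot,\Pi)^2.$$

**LEMMA 4.1.** *Let $S$ have dimension $j$, with $0\le j\le n$. Almost surely, $\Phi$ has a unique minimizer $y$ on $S$, and $\Phi^\star$ has a unique minimizer $x$ on $S^\perp$. Moreover,*

$$\mathbb E\,q(y)=j\gamma_j,\qquad\mathbb E\,q(x)=(n-j)\gamma_{j+1},\qquad\mathbb E\,\Phi^\star(x)=\tfrac n2(j+2)\gamma_{j+1}.$$

*Proof.* Call $\{v_0,\dots,v_j\}\subset\Pi$ *critical* if it lies on a sphere with center $y\in S$ and radius $r$ whose open ball misses $\Pi$, and $0$ is interior in $S$ to the convex hull of the $P_Sv_i$. In that case $y$ is the unique minimizer of $\Phi$ on $S$. Almost surely, no sphere centered in $S$ carries $j+2$ points of $\Pi$. So there is at most one critical set, and then $\partial\Phi(y)=\operatorname{conv}\{v_i\}$.

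Following [3], write $v_i=y+r\theta_i$ with $|\theta_i|=1$. Put $w_i=P_S\theta_i$ and $J=|\det((1,w_i)_{0\le i\le j})|$. The component of $dv_i$ along $\theta_i$ is $dr+\langle w_i,dy\rangle$, so the Jacobian is $r^{(j+1)(n-1)}J$. The ball is empty with probability $e^{-r^n}$. The last condition for criticality says that $-y\in r\operatorname{conv}\{w_i\}$, a set of volume $r^jJ/j!$.

By Mecke's formula [19], the expected number of critical sets is $n^j\,\mathbb E_0[J^2]/(j+1)!$, where the $\theta_i$ are independent and uniform under $\mathbb E_0$. Expanding the determinant gives $\mathbb E_0[J^2]=(j+1)!\,n^{-j}$. Hence a critical set exists almost surely. The same computation shows that the following are independent:

- the variable $r^n$, which has the Gamma law with shape $j+1$;
- the tuple $(\theta_i)$, whose density is proportional to $J^2$;
- the weights $\sigma$ defined by $y=-r\sum\sigma_iw_i$, which are uniform on the simplex.

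In particular, $\mathbb E\,r^2=(n+2)(j+1)\gamma_j$. The $\theta_i$ form a determinantal process with kernel $1+n\langle w,\tilde w\rangle$ [9]. Its one-point intensity is $1+n|w|^2$, and its two-point intensity is $(1+n|w|^2)(1+n|\tilde w|^2)-(1+n\langle w,\tilde w\rangle)^2$. Therefore

$$\Sigma_1:=\mathbb E\sum_i|w_i|^2=\frac jn+\frac{j(j+2)}{n+2},\qquad\Sigma_2:=\mathbb E\sum_{i\ne l}\langle w_i,w_l\rangle=-\frac{2j}n.$$

By (1.5),

$$\mathbb E\,q(y)=\mathbb E[r^2]\,\frac{2\Sigma_1+\Sigma_2}{2(j+1)(j+2)}=j\gamma_j.$$

The only point of $\partial\Phi(y)\cap S^\perp$ is $x=\sum\sigma_iv_i=r\sum\sigma_iP_{S^\perp}\theta_i$. By the Fenchel–Young inequality, it is the unique minimizer of $\Phi^\star$ on $S^\perp$, and $\Phi^\star(x)=-\Phi(y)=r^2/2-q(y)$. With (1.4), this gives the third formula. Finally, changing the sign of one $P_{S^\perp}\theta_i$ preserves the law, so the cross terms in $|x|^2$ have mean zero. Thus

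$$\mathbb E\,q(x)=\mathbb E[r^2]\,\frac{j+1-\Sigma_1}{(j+1)(j+2)}=(n-j)\,\frac{j+1+2/n}{j+2}\,\gamma_j=(n-j)\gamma_{j+1}.\qquad∎$$

### 4.2. A single stage

Let $V$ be convex and Lipschitz on a polytope $X$. Suppose that it is $C^2$ near an interior point $x^*$, with positive definite Hessian $H$ at $x^*$. Let $\mathcal P_k$ consist of $k$ independent points with a density $f$ on $X$ that is continuous and positive at $x^*$. Set

$$h_k=\Big(\frac{\sqrt{\det H}}{\kappa_n\,f(x^*)\,k}\Big)^{1/n}.$$

**DEFINITION 4.2.** *A polyhedral function $\varphi$ with domain in $X$ has free space $S$ at $x$, with margin $c>0$, if the function*

$$\psi(y)=\varphi(x+y)-\varphi(x)+\langle\nabla V(x),y\rangle$$

*vanishes on $S\cap B_c$ and satisfies $\psi\ge c\operatorname{dist}(\cdot,S)$.*

Such a point $x$ minimizes $\varphi+V$. The definition is met under the strict complementarity condition $-\nabla V(x)\in\operatorname{ri}\partial\varphi(x)$, with $S$ the orthogonal complement of the direction space of $\partial\varphi(x)$. Indeed, $\psi$ dominates the support function of $\partial\psi(0)$ and coincides with it near $0$.

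**PROPOSITION 4.3.** *Let $x_k\to x^*$. Let the functions $\varphi_k$ be uniformly bounded on their domains and have free space $S$ at $x_k$ with a common margin, and put $m=\dim S$. Let $\Delta_k^{OA}$ and $\Delta_k^{IA}$ be the values of $\varphi_k+V-\min(\varphi_k+V)$ at minimizers of $\varphi_k+\underline V^{\mathcal P_k}$ and of $\varphi_k+\overline V^{\mathcal P_k}$. Let $G_k=\min(\varphi_k+\overline V^{\mathcal P_k})-\min(\varphi_k+V)$. Then*

$$\frac{\mathbb E\Delta_k^{OA}}{h_k^2}\to m\gamma_m,\qquad\frac{\mathbb E\Delta_k^{IA}}{h_k^2}\to m\gamma_{m'},\qquad\frac{\mathbb EG_k}{h_k^2}\to\frac n2(m'+1)\gamma_{m'}.$$

The proof, given in Appendix B, rescales the problem by $h_k$ and applies Lemma 4.1. In particular, the inner strategy incurs asymptotically the fraction

$$\frac{2m}{n(n+2-m)}\tag{4.1}$$

of the excess cost that its guarantee allows.

*Proof of the upper bounds in Theorem 3.1.* Draw $\mathcal P_k$ uniformly in $B_{1+\varepsilon}$, with $0<\varepsilon<1$. For each $z\in B_1$ and each $S$, Proposition 4.3 applies with $x_k=z$ and $h_k=(1+\varepsilon)k^{-1/n}$. By Lemma B.1 and the compactness of $B_1$, the normalized expectations are bounded uniformly in $(z,S)$. We integrate by dominated convergence, choose for each quantity a sample that is no worse than the mean, and let $\varepsilon\to0$. ∎

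### 4.3. The multistage problem

Consider (1.1) with finitely supported noises. At each stage $1\le t\le T-1$, draw $k$ points with density $f_t$ on $X_t$. All draws are independent of each other and of the noises. Let $C^{OA,k}$ and $C^{IA,k}$ be the costs of the strategies induced by the tight approximations of the $V_t$ at these points.

*Assumption 4.4.* For $0\le t\le T-2$, each transition $(x,\xi,y)$ of the optimal state process $\boldsymbol X^*$ satisfies the following conditions.

1. The point $y$ is interior to $X_{t+1}$. The function $V_{t+1}$ is $C^2$ near $y$ with positive definite Hessian, and $f_{t+1}$ is continuous and positive at $y$.
2. We have $-\nabla V_{t+1}(y)\in\operatorname{ri}\partial_yc_t(x,\xi,y)$.
3. If $t\ge1$, the directional derivative of $c_t(\cdot,\xi,\cdot)$ at $(x,y)$ is linear on a subspace of the form $\{(d,Md)\mid d\in\mathbb R^n\}$.

The last two conditions express nondegeneracy of the stage problem. For such a transition, let $\boldsymbol m_{t+1}=n-\dim\partial_yc_t(x,\xi,y)$ be the number of free directions. Define the weights

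$$\boldsymbol w_t=\Big(\frac{\sqrt{\det\nabla^2V_t(\boldsymbol X_t^*)}}{\kappa_n\,f_t(\boldsymbol X_t^*)}\Big)^{2/n}.$$

**THEOREM 4.5.** *Under Assumption 4.4, for these tight approximations,*

$$\lim_{k\to\infty}k^{2/n}\big(\mathbb E\,C^{OA,k}-V_0(x_0)\big)=\sum_{t=1}^{T-1}\mathbb E\big[\boldsymbol w_t\,\boldsymbol m_t\,\gamma_{\boldsymbol m_t}\big],$$

$$\lim_{k\to\infty}k^{2/n}\big(\mathbb E\,C^{IA,k}-V_0(x_0)\big)=\sum_{t=1}^{T-1}\mathbb E\big[\boldsymbol w_t\,\boldsymbol m_t\,\gamma_{n+1-\boldsymbol m_t}\big].$$

The proof is in Appendix B. The weights are the same in both sums. By (1.4), the sequence $\gamma_j$ is constant for $n=2$ and strictly decreasing for $n\ge3$. So in dimension two the strategies tie to leading order. In higher dimension, a transition with $m\ge1$ free directions favors the inner strategy exactly when $m<(n+1)/2$, whatever the Hessian and the sampling density.

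## 5. Numerical values

Table 1 evaluates our formulas for $n=8$, the state dimension of the experiments in [13].

*TABLE 1. Constants for $n=8$.*

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Inner/outer excess cost, random points, $\gamma_{m'}/\gamma_m$ | 0.34 | 0.49 | 0.66 | 0.88 | 1.14 | 1.51 | 2.05 | 2.97 |
| Inner excess cost/guarantee, (4.1) | 0.03 | 0.06 | 0.11 | 0.17 | 0.25 | 0.38 | 0.58 | 1 |
| Extreme ratio for conjugate pairs, $\Lambda_m$ | 36 | 9.33 | 3.5 | 1.5 | 1.5 | 3.5 | 9.33 | 36 |

For $n=8$ and $m=1$, Corollary 3.4 applies with $a=2.3$. On the resulting instances, even optimally chosen cuts must be more than 27 times as numerous as the points of the inner approximation to give an equally good strategy. For $n=20$ one can take $a=7.3$, and this factor exceeds $4\cdot10^8$.

## 6. Conclusion

The advantage of the inner strategy seen in [13] can be forced, against every choice of outer cuts. On the quadratic test problem, the best inner strategy gains a factor of order $(n+1-m)/m$ over the best outer strategy, and no more. This becomes a loss when most directions are free. On the same problem, the least error of the exact upper bound exceeds the least inner excess cost by a factor of order $n(n+1-m)/m$, which measures how far the guarantee of [13, Theorem 4.4] could be sharpened.

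The rates hold as $k\to\infty$ for fixed $n$. The lower bounds cover the output of any SDDP variant on the test problem, provided it uses $k$-cut or $k$-point functions. The exact constants of section 4 require tight cuts at independent points and locally smooth Bellman functions, so we do not claim that they predict the experiments of [13]. It remains open whether adaptively chosen trial points preserve the threshold $(n+1)/2$.

## Appendix A. Lower bound related proofs

*Proof of Lemma 3.3.* Pass to a subsequence along which $\boldsymbol X^{W_k}\to\boldsymbol Z$ almost surely. By Fubini's theorem, there is $y\in\operatorname{int}B_1$ such that, for almost every $S$, this convergence holds for almost every $z\in(y+S)\cap B_1$. Fix such an $S$ and define, for $p\in S$,

$$g_k(p)=\max\{\langle p,x\rangle-W_k(x)\mid x\in(y+S)\cap X\}.$$

These convex functions are uniformly Lipschitz. At almost every $p$ in the ball $P_S((y+S)\cap B_1)$, they have a subgradient tending to $p$. Every uniform cluster point of $g_k-g_k(0)$ on that ball therefore equals $q$, and so the whole sequence converges to $q$.

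Taking conjugates gives $W_k(x)+g_k(0)\to q(P_Sx)$ for $x\in(y+S)\cap\operatorname{int}B_1$, because the limiting concave maximization has a strict interior maximizer. Hence $W_k(x)-W_k(y)\to q(x)-q(y)$. As $S$ varies, these points $x$ are dense in $B_1$. After adding constants, $W_k\to q$ locally uniformly in $\operatorname{int}B_1$ [18, Theorem 7.17].

Fix $r<r_1<1$ and put $\varepsilon_k=\max_{B_{r_1}}|W_k-q|>0$. Subgradients converge uniformly on $B_r$. So for large $k$, each affine piece of $W_k$ that is active somewhere in $B_r$ has its slope $v$ in $B_{r_1}$. The difference between this piece and $q$ is largest at $v$, so the piece lies below $q+\varepsilon_k$ everywhere.

Choose a lattice fine enough that the maximum of the tangents to $q$ at its points is at least $q-\varepsilon_k$. Let $\widetilde W_k$ be the maximum of the pieces above and of these tangents lowered by $\varepsilon_k$. Then $\widetilde W_k=W_k$ on $B_r$, and $|\widetilde W_k-q|\le2\varepsilon_k$ on $\mathbb R^n$. ∎

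## Appendix B. Random trial point related proofs

In the first two proofs we use linear coordinates in which $H=I$. The density at $x^*$ becomes $f(x^*)/\sqrt{\det H}$.

**LEMMA B.1.** *In the setting of subsection 4.2, there are a neighborhood of $x^*$ and constants $r_1,c,C>0$ with the following property. Suppose that the minimizer $x$ of $\varphi+V$ lies in this neighborhood, and let $r\le r_1$. With probability at least $1-Ce^{-ckr^n}$, the inner and outer decisions are within $r$ of $x$, and $\Delta^{OA}_k$, $\Delta^{IA}_k$, and $G_k$ are at most $r^2$.*

*Proof.* Near $x^*$, the Hessian has eigenvalues in $[\frac12,2]$ and the density is bounded below. By a union bound over a net, with the stated probability every point of $x+B_{2r}$ is within $r/10$ of $\mathcal P_k$.

On this event, each $y\in x+B_r$ lies in the convex hull of the sample points within $3r/10$ of $y$. Otherwise a separating half-space would contain an empty ball of radius $r/10$ centered at distance $r/5$ from $y$. Taylor's formula now shows that both approximations are within $r^2/10$ of $V$ on $x+B_r$. On the boundary of this ball, $\varphi+V$ exceeds its minimum by at least $r^2/4$. All the claims follow by convexity. ∎

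*Proof of Proposition 4.3.* The three quantities are nonnegative and bounded uniformly in $k$. By Lemma B.1, they are uniformly integrable after division by $h_k^2$. It remains to identify their limits in law.

Translate $x_k$ to the origin and subtract the tangent at $x_k$ from $V$. Call the result $V^k$. The stage cost becomes the function $\psi_k$ of Definition 4.2. As $(y,k)\to(0,\infty)$,

$$V^k(y)=q(y)+o(|y|^2),\qquad\nabla V^k(y)=y+o(|y|).$$

The dual box becomes a set containing a fixed ball about $0$, since $L$ exceeds the Lipschitz constant of $V$. The sample, dilated by $1/h_k$, converges in law to $\Pi$. By Skorokhod's representation we may assume that it converges almost surely.

Rescale each function $g$ to $h_k^{-2}g(h_k\,\cdot)$. The error at $y$ of the tangent at $v$ is nondecreasing as $v$ moves away from $y$ along a ray. For small $y$ it is therefore at least $\frac14\min(|v-y|,r_0)^2$, for some fixed $r_0>0$. Likewise, $V^k(v)\ge\frac14|v|\min(|v|,r_0)$. So, on bounded sets after rescaling, only sample points with $|v|=O(h_k)$ contribute to the outer approximation or to $F=\max_v\langle v,\cdot\rangle-V^k(v)$. Both rescaled functions converge locally uniformly to $\Phi$.

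The rescaled dual boxes exhaust $\mathbb R^n$. Conjugacy preserves epi-convergence and $\Phi^\star$ is finite, so the rescaled inner approximations converge locally uniformly to $\Phi^\star$ [18, Theorems 11.34 and 7.17]. By Definition 4.2, the rescaled $\psi_k$ epi-converge to $\mathbb I_S$.

The limit objectives $\Phi+\mathbb I_S$ and $\Phi^\star+\mathbb I_S$ are convex and have unique minimizers by Lemma 4.1. Hence the rescaled minimizers and minimum values converge. It follows that the rescaled $\psi_k$, evaluated at these minimizers, tend to zero. Thus the three normalized quantities converge to $q(\arg\min_S\Phi)$, $q(\arg\min_S\Phi^\star)$, and $\min_S\Phi^\star$. Apply Lemma 4.1 to $S$ for the first and to $S^\perp$ for the other two. ∎

*Proof of Theorem 4.5.* Fix an optimal transition $(x,\xi,y)$. Let $D=\partial_yc_t(x,\xi,y)$, let $\sigma_D$ be its support function, and put $S=\vec D^\perp$. By polyhedrality and Assumption 4.4.3, there is a vector $b$ such that, for small $d$ and $u$,

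$$c_t(x+d,\xi,y+Md+u)=c_t(x,\xi,y)+\langle b,d\rangle+\sigma_D(u).$$

For $t=0$ only $d=0$ is needed.

The function $\sigma_D$ is linear on $S$. Let $u(d)\in S$ minimize $\sigma_D(u)+V_{t+1}(y+Md+u)$, and put $y(d)=y+Md+u(d)$. By local strong convexity, $y(d)\to y$ as $d\to0$. Also $-\nabla V_{t+1}(y(d))$ lies in the affine hull of $D$ and tends to a point of $\operatorname{ri}D$. For small $d$, the function $c_t(x+d,\xi,\cdot)$ therefore has free space $S$ at $y(d)$, with a uniform margin. Proposition 4.3 applies along every sequence $d_k\to0$, and Lemma B.1 applies uniformly for small $d$.

By induction on $t$, Lemma B.1 shows that for each $\varepsilon>0$, the state of either strategy is within $\varepsilon$ of $\boldsymbol X_t^*$, except with probability exponentially small in $k$. This state is independent of the sample at stage $t+1$. Condition on it and on the noises in the $t$th term of (1.2). Near $\boldsymbol X_t^*$, the conditional expectation multiplied by $k^{2/n}$ is bounded, and it has the limit given by Proposition 4.3 along all sequences of states tending to $\boldsymbol X_t^*$. The exceptional event contributes $o(1)$. Summing over the finitely many transitions proves both formulas. ∎
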